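# A short convergence proof for a family of accelerated inexact augmented Lagrangian methods, with a counterexample to primal convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorems of Bai and Ma for the Accelerated Inexact Augmented Lagrangian Method (AI-ALM), which solves convex problems with linear equality or inequality constraints. Assume that a saddle point exists and that one of their three relative error criteria is used throughout. From a single lemma, we prove that the iterates are bounded, that all their cluster points are saddle points, and that the multipliers converge. The same lemma gives sublinear rates for the best iterative residual and for the ergodic objective gap and constraint violation. The original assertion that the primal iterates always converge is false. We give counterexamples covering all three criteria and prove a necessary and sufficient condition for primal convergence, which holds whenever the primal solution is unique. Two smaller misstatements are also corrected.

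**Key words:** convex optimization, inexact augmented Lagrangian method, relative error criteria, convergence rate, counterexample

**Mathematics Subject Classification (2020):** 65K10; 90C25

## 1 Introduction

Consider the convex program

$$\min_{x\in\mathbb R^n}\{\theta(x)\mid Ax=b\ (\text{or } Ax\ge b)\},\tag{1}$$

with $\theta:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ proper, closed and convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Put $\Lambda=\mathbb R^m$ for equality constraints and $\Lambda=\mathbb R^m_+$ for inequality constraints. We write $w=(x;\lambda)$ and $\|z\|_S^2=\langle z,Sz\rangle$. Our standing assumption is that the Lagrangian

$$L(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle$$

has a saddle point on $\mathcal M=\mathbb R^n\times\Lambda$. This is automatic when $\theta$ is real-valued and (1) is solvable [8, Corollary 28.2.2], which is the setting of Bai and Ma [3].

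Their method, recalled as Algorithm 1, accepts an approximate subproblem solution $\tilde x^k$ with residual $d^k$ when the quantity

$$e_k:=2|\langle v^k-\tilde x^k,d^k\rangle|+\|d^k\|^2$$

passes one of three tests:

$$e_k\le(2-\gamma)\sigma\|\tilde x^k-x^k\|_Q^2;\tag{C1}$$

$$e_k\le(2-\gamma)\sigma\|\tilde x^{k-1}-x^{k-1}\|_Q^2;\tag{C2}$$

$$e_k\le\frac{(2-\gamma)\sigma}{2\beta\gamma^2}\|\lambda^k-\lambda^{k-1}\|^2.\tag{C3}$$

One criterion is fixed for the whole run and is imposed for all $k\ge1$.

---

**Algorithm 1** [AI-ALM of [3] for Problem (1)]

Choose $(x^0,v^0,\lambda^0)$, $\beta>0$, $Q\succ0$, $\sigma\in[0,1)$ and $\gamma\in(0,2)$, and put $G=2\beta A^{\mathsf T}A+Q$. For $k=0,1,\dots$:

1. Find $\tilde x^k$ and $d^k\in\partial\theta(\tilde x^k)-A^{\mathsf T}\lambda^k+G(\tilde x^k-x^k)$, subject to the chosen criterion.
2. Let $\tilde\lambda^k$ be the projection of $\mu^k=\lambda^k-\beta[A(2\tilde x^k-x^k)-b]$ onto $\Lambda$.
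3. Set $v^{k+1}=v^k-d^k$ and $w^{k+1}=w^k+\gamma(\tilde w^k-w^k)$, where $\tilde w^k=(\tilde x^k;\tilde\lambda^k)$.

---

Our aim is a short proof of Theorems 3.1 and 3.2 of [3]. **These theorems cannot be proved exactly as printed, because three of their assertions are false.**

- Theorem 3.1(ii) of [3] says that $\{w^k\}$ converges to a saddle point. In fact $\{x^k\}$ can diverge under each criterion. We prove that $\{\lambda^k\}$ always converges and determine exactly when $\{x^k\}$ does.
- The constant in Theorem 3.1(iii) of [3] is not valid for the Euclidean norm. We obtain the same constant in the $H$-norm defined in Section 2.
- For inequality constraints, $\|Ax-b\|$ must be replaced by $\|\max\{b-Ax,0\}\|$ in both theorems.

All remaining assertions are proved for the full parameter range, with no added hypothesis. Our comments concern the preprint [3]; we have not examined the text of the later journal version [2].

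The analysis in [3] passes through a variational inequality reformulation, a separate descent estimate for each criterion, and two lemmas quoted from [9]. Three observations let us dispense with these.

1. After summation over $k$, the three criteria become the same inequality.
2. The resulting estimate gives a convergent series for each saddle point. The difference of two such series telescopes, and this decides which iterates converge. No Fejér monotonicity is needed.
3. The ergodic bounds follow by evaluating one affine function at three multipliers.

Several ingredients are borrowed. The auxiliary sequence $v^k$ is due to Eckstein and Silva [4], metrics of the form $H$ go back to He and Yuan [5], and the quantities $\Phi_k,\Psi_k,\varphi$ below are those of [3]. Bounding the Lagrangian gap directly follows the short ergodic proof of Lu and Yang [6], which does not treat relaxation or relative errors. The comparison of two cluster points is Opial's idea [7], and the use of product structure to obtain dual convergence is due to Alves and Svaiter [1]. The three test multipliers are a direct form of the argument in [9].

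The closest related results are those of Zhu, Liang, Yang and Toh [10, 11], who study unrelaxed proximal methods with a similar criterion through parametric duality. They prove convergence of the multipliers in general, and of the other variable under an error bound and parameter restrictions.

Section 2 collects elementary facts, and Section 3 contains the whole convergence proof. Section 4 gives the counterexamples and Section 5 concludes. The appendix extends the main counterexample to (C3).

## 2 Preliminary

A point $w^*\in\mathcal M$ is a saddle point exactly when

$$L(x^*,\lambda)\le L(x,\lambda^*)\qquad\forall w\in\mathcal M.\tag{2}$$

Let $\theta^*$ be the optimal value of (1). Every $w^*\in\mathcal M$ satisfies $\inf_xL(x,\lambda^*)\le\theta^*\le\sup_{\lambda\in\Lambda}L(x^*,\lambda)$. Thus (2) splits into two independent conditions: $x^*$ solves (1), and $\inf_xL(x,\lambda^*)=\theta^*$. The saddle points therefore form a product $\mathcal M^*=\mathcal X^*\times\Lambda^*$, on which $L\equiv\theta^*$. Taking the alternating sum of $L$ over the four corners of a rectangle in this product gives

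$$\langle\eta,A\xi\rangle=0\qquad\forall\,\xi\in\mathcal X^*-\mathcal X^*,\quad\eta\in\Lambda^*-\Lambda^*.\tag{3}$$

We measure constraint violation by

$$\nu(x):=\max_{u\in\Lambda,\ \|u\|\le1}\langle u,b-Ax\rangle=\begin{cases}\|Ax-b\|,&\Lambda=\mathbb R^m,\\ \|\max\{b-Ax,0\}\|,&\Lambda=\mathbb R^m_+.\end{cases}$$

Finally, put $H=\begin{bmatrix}G&A^{\mathsf T}\\A&\frac1\beta I\end{bmatrix}$. This matrix is positive definite, since

$$\|w\|_H^2=\|x\|_Q^2+\frac1{2\beta}\|\lambda\|^2+\frac1{2\beta}\|\lambda+2\beta Ax\|^2.\tag{4}$$

## 3 Convergence analysis of AI-ALM

### 3.1 A basic estimate for the iterates

Define

$$g^k=(d^k;0)-H(\tilde w^k-w^k),\qquad\Phi_k(w)=\frac1\gamma\|w-w^k\|_H^2+\|x-v^k\|^2,\qquad\varphi=\frac{(1-\sigma)(2-\gamma)}{\gamma^2}.$$

Let $\Psi_k=0$ under (C1), and let $\Psi_k$ be the right-hand side of the criterion under (C2) or (C3).

**Lemma 3.1** *For every $w\in\mathcal M$ and $k\ge0$, the iterates of Algorithm 1 satisfy*

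$$L(\tilde x^k,\lambda)-L(x,\tilde\lambda^k)\le\langle g^k,\tilde w^k-w\rangle.\tag{5}$$

*Moreover, for $1\le\kappa\le N$,*

$$\Phi_{N+1}(w)+2\sum_{k=\kappa}^N\langle g^k,\tilde w^k-w\rangle+\varphi\sum_{k=\kappa}^N\|w^{k+1}-w^k\|_H^2\le\Phi_\kappa(w)+\Psi_\kappa.\tag{6}$$

**Proof.** By Steps 1 and 2, the two blocks of $g^k$ satisfy

$$g^k_x\in\partial\theta(\tilde x^k)-A^{\mathsf T}\tilde\lambda^k,\qquad g^k_\lambda=A\tilde x^k-b+\tfrac1\beta(\mu^k-\tilde\lambda^k).$$

The subgradient inequality and the projection inequality $\langle\mu^k-\tilde\lambda^k,\tilde\lambda^k-\lambda\rangle\ge0$ give, respectively,

$$L(\tilde x^k,\tilde\lambda^k)-L(x,\tilde\lambda^k)\le\langle g_x^k,\tilde x^k-x\rangle,\qquad L(\tilde x^k,\lambda)-L(\tilde x^k,\tilde\lambda^k)\le\langle g_\lambda^k,\tilde\lambda^k-\lambda\rangle.$$

Their sum is (5).

Put $r_k=(2-\gamma)\|\tilde w^k-w^k\|_H^2$. Inserting Step 3 and expanding the squares, we get

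$$\begin{aligned}\tfrac1\gamma\big(\|w-w^k\|_H^2-\|w-w^{k+1}\|_H^2\big)&=-2\langle H(\tilde w^k-w^k),\tilde w^k-w\rangle+r_k,\\ \|x-v^k\|^2-\|x-v^{k+1}\|^2&=2\langle d^k,\tilde x^k-x\rangle+2\langle v^k-\tilde x^k,d^k\rangle-\|d^k\|^2.\end{aligned}$$

Hence

$$\Phi_k(w)-\Phi_{k+1}(w)\ge2\langle g^k,\tilde w^k-w\rangle+r_k-e_k.\tag{7}$$

By (4) and Step 3, criterion (C1) gives $e_k\le\sigma r_k$, while (C2) and (C3) give $e_k\le\Psi_k\le\sigma r_{k-1}$. In every case,

$$\sum_{k=\kappa}^Ne_k\le\Psi_\kappa+\sigma\sum_{k=\kappa}^Nr_k.$$

Summing (7) now yields (6), because $(1-\sigma)r_k=\varphi\|w^{k+1}-w^k\|_H^2$. ■

### 3.2 Global convergence and sublinear rates

Let $P$ be the orthogonal projector onto the linear span of $\mathcal X^*-\mathcal X^*$.

**Theorem 3.1** *Let $w^*\in\mathcal M^*$, and run Algorithm 1 with any one of (C1), (C2), (C3). Then:*

*(i) $\|w^{k+1}-w^k\|\to0$ and $\nu(x^k)\to0$.*

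*(ii) The sequence $\{w^k\}$ is bounded, all its cluster points lie in $\mathcal M^*$, and $\{\lambda^k\}$ converges. The whole sequence $\{w^k\}$ converges to a point of $\mathcal M^*$ if and only if $\{Pv^k\}$ converges. This holds, in particular, if (1) has a unique solution or if $\sum_kd^k$ converges (for example, if $\sigma=0$).*

*(iii) For every $k\ge1$,*

$$\min_{1\le t\le k}\|w^{t+1}-w^t\|_H^2\le\frac{\Phi_1(w^*)+\Psi_1}{k\varphi}.$$

**Proof.** Take $w=w^*$ and $\kappa=1$ in (6). By (2) and (5), every term on the left is nonnegative. This proves (iii). It also shows that $\{(w^k,v^k)\}$ is bounded, that $w^{k+1}-w^k\to0$, and that

$$\sum_k\langle g^k,\tilde w^k-w^*\rangle\quad\text{converges for every }w^*\in\mathcal M^*.\tag{8}$$

Step 3 and the criterion then give $\tilde w^k-w^k\to0$ and $d^k\to0$, so $g^k\to0$. Any cluster point of $\{w^k\}$ is thus a cluster point of $\{\tilde w^k\}\subset\mathcal M$. By (5) and the lower semicontinuity of $\theta$, it satisfies (2). In particular, the continuous function $\nu$ vanishes at every cluster point of the bounded sequence $\{x^k\}$, which completes (i).

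To finish (ii), subtract the series (8) for two saddle points. This shows that $\sum_k\langle g^k,(\xi;\eta)\rangle$ converges for all $\xi\in\mathcal X^*-\mathcal X^*$ and $\eta\in\Lambda^*-\Lambda^*$. This series telescopes, since

$$\gamma g^k=y^k-y^{k+1}\qquad\text{with}\qquad y^k=Hw^k+\gamma(v^k;0).$$

Hence $\langle y^k,(\xi;\eta)\rangle$ converges. If $(\delta x,\delta\lambda,\delta v)$ is the difference of any two cluster points of $\{(x^k,\lambda^k,v^k)\}$, it follows that

$$\langle\xi,G\,\delta x+\gamma\,\delta v\rangle+\tfrac1\beta\langle\eta,\delta\lambda\rangle=0.$$

Here the cross terms $\langle\delta\lambda,A\xi\rangle$ and $\langle\eta,A\,\delta x\rangle$ vanish by (3).

Choosing $(\xi,\eta)=(0,\delta\lambda)$ gives $\delta\lambda=0$. Choosing $\eta=0$ and varying $\xi$ gives $PG\,\delta x=-\gamma P\,\delta v$. Since $P\,\delta x=\delta x$ and $G\succ0$, we conclude that $\delta x=0$ if and only if $P\,\delta v=0$. A bounded sequence converges exactly when it has a single cluster point, so $\{\lambda^k\}$ converges, and $\{x^k\}$ converges if and only if $\{Pv^k\}$ does.

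In the two special cases, either $P=0$ or $v^k=v^0-\sum_{j<k}d^j$ converges. ■

Dividing the bound in (iii) by the smallest eigenvalue of $H$ gives a bound in the Euclidean norm. The inequality printed in [3] is recovered whenever $H\succeq I$.

We turn to the ergodic iterates $\bar x_T=\frac1T\sum_{k=\kappa}^{\kappa+T-1}\tilde x^k$, where $\kappa\ge1$ is fixed.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, put $\rho_0=\max\{1+\|\lambda^*\|,2\|\lambda^*\|\}$ and $c_0=2\Phi_\kappa(x^*;0)+\Psi_\kappa$. Then, for every $T\ge1$,*

$$\max\big\{|\theta(\bar x_T)-\theta^*|,\ \nu(\bar x_T)\big\}\le\varepsilon_T:=\frac1{2T}\Big(\frac{2\rho_0^2}{\gamma\beta}+c_0\Big).\tag{9}$$

**Proof.** The function $\ell(\lambda)=L(\bar x_T,\lambda)-\theta^*$ is affine, and $\ell(\lambda^*)\ge0$. Let $\lambda\in\Lambda$ with $\|\lambda\|\le\rho_0$, and apply (5) and (6) at $w=(x^*;\lambda)$. By convexity and $L(x^*,\tilde\lambda^k)\le\theta^*$,

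$$\ell(\lambda)\le\frac{\Phi_\kappa(x^*;\lambda)+\Psi_\kappa}{2T}\le\varepsilon_T.$$

The last step uses $\|p+q\|_H^2\le2\|p\|_H^2+2\|q\|_H^2$ with $p=(0;\lambda)$ and $q=(x^*;0)-w^\kappa$.

Now test $\lambda=0$, $2\lambda^*$ and $\lambda^*+u$, where $u$ attains the maximum defining $\nu(\bar x_T)$:

$$\begin{aligned}\theta(\bar x_T)-\theta^*&=\ell(0)\le\varepsilon_T,\\ \theta^*-\theta(\bar x_T)&=\ell(2\lambda^*)-2\ell(\lambda^*)\le\varepsilon_T,\\ \nu(\bar x_T)&=\ell(\lambda^*+u)-\ell(\lambda^*)\le\varepsilon_T.\qquad\blacksquare\end{aligned}$$

**Remark 3.1** The ergodic iterate printed in [3] divides a sum of $T+1$ terms by $T$, so it equals $(1+1/T)\bar x_{T+1}$. By boundedness, it lies within $O(1/T)$ of $\bar x_{T+1}$. When $\theta$ is real-valued, as in [3], both $\theta$ and $\nu$ are Lipschitz on bounded sets. Thus (9) also holds for that iterate after enlarging $c_0$, which the statement in [3] leaves unspecified.

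**Remark 3.2** The multi-block method in the appendix of [3] needs no separate analysis. It has $A=(A_1,\dots,A_p)$, $1/\beta=\sum_i1/\beta_i$ and $G=\operatorname{diag}(2\beta_iA_i^{\mathsf T}A_i+Q_i)$. The Cauchy–Schwarz inequality gives $\beta\|\sum_iA_ix_i\|^2\le\sum_i\beta_i\|A_ix_i\|^2$. Hence $Q:=G-2\beta A^{\mathsf T}A\succeq\operatorname{diag}(Q_i)\succ0$, and every run of that method is a run of Algorithm 1 with this $Q$.

## 4 Counterexamples

This section justifies the three corrections listed in the introduction. In all examples $\gamma=1$, so $\tilde w^k=w^{k+1}$.

**Example 4.1 (The primal iterates can diverge).** Take $n=3$, $\theta=0$ and the constraint $x_3=0$. Fix any $\beta>0$ and $\sigma\in(0,1)$, and put $Q=\sigma I$. We keep $\lambda^k=0$ and keep $x^k,v^k$ in the plane $x_3=0$, identified with $\mathbb C$. Set

$$x^0=1,\qquad v^0=-\sigma,\qquad x^{k+1}=\frac{1+\mathrm i\sigma t_k}{1-\mathrm it_k}\,x^k,\qquad t_k=\frac1{k+1}.$$

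The inclusion and the updates of Algorithm 1 hold with $d^k=\sigma(x^{k+1}-x^k)$ and $v^k=-\sigma x^k$. The vectors

$$x^{k+1}-v^k=\frac{1+\sigma}{1-\mathrm it_k}\,x^k\qquad\text{and}\qquad x^{k+1}-x^k=\mathrm it_k\,\frac{1+\sigma}{1-\mathrm it_k}\,x^k$$

are orthogonal. Therefore $e_k=\|d^k\|^2=\sigma\|x^{k+1}-x^k\|_Q^2$, and (C1) holds. Both $|x^k|$ and $t_k/|1-\mathrm it_k|$ decrease, so the step lengths decrease and (C2) holds too.

Since $\sum t_k^2<\infty$, the product

$$|x^k|^2=\prod_{j<k}\frac{1+\sigma^2t_j^2}{1+t_j^2}$$

has a positive limit. The argument of $x^k$ increases at step $k$ by $\arctan(\sigma t_k)+\arctan t_k$. These increments tend to zero and have infinite sum. Thus the cluster points of $\{x^k\}$ fill a circle.

The example also locates the gap in [3]. The argument there needs $\Phi_{k_j}(w^\infty)\to0$ when $w^{k_j}\to w^\infty$. However, $\Phi_{k_j}(w^\infty)$ contains the term $\|x^\infty-v^{k_j}\|^2$, which here tends to $(1+\sigma)^2|x^\infty|^2>0$.

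**Example 4.2 (The norm in (iii)).** Take $n=1$, $\theta=0$ and the constraint $x=0$, with $\beta=Q=4$, $\sigma=0$ and $v^0=0$. The only saddle point is $w^*=0$. Starting from $w^0=(1/2;6)$, we obtain $w^1=(1;0)$ and $w^2=(1;-4)$. For $k=1$, the bound in (iii) equals $12$. The squared Euclidean lengths of the first two steps are $36.25$ and $16$, and both exceed it.

**Example 4.3 (Inequality constraints).** Take $n=1$, $\theta=0$ and the constraint $x\ge0$. With exact subproblem solutions, $w^k\equiv(1;0)$ is a run of Algorithm 1, and $\|Ax^k-b\|=\|A\bar x_T-b\|=1$.

## 5 Brief conclusion

When a saddle point exists, Lemma 3.1 gives the convergence theory of AI-ALM under each of the three criteria. The sublinear rates and the convergence of the multipliers need no further assumption. The primal iterates converge exactly when the accumulated errors converge in the directions parallel to the solution set. Our divergent examples use a small matrix $Q$, and we do not know whether a sufficiently large $Q$ alone forces primal convergence.

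## Appendix: Divergence under all three criteria

We construct one run that satisfies (C1), (C2) and (C3) simultaneously and whose primal iterates diverge. Unlike in Example 4.1, none of its iterates is a solution.

Consider $\min\{|x_3|\mid x_2=0\}$ in $\mathbb R^3$, which has the saddle point $0$. Fix $\sigma\in(0,1)$ and take $\gamma=1$, $\beta=\sigma/166$ and $Q=\beta I$, so that $G=\beta\operatorname{diag}(1,3,1)$. With

$$t_k=\frac1{k+1},\qquad h_k=(-1)^kt_k,\qquad z_k=\sin\log(k+1),$$

prescribe

$$x^k=(z_k,\ h_{k+1}-h_k,\ 0),\qquad\lambda^k=-\beta(2h_{k+1}-h_k).$$

The sequence $\{z_k\}$ diverges, and Step 2 holds by direct substitution. The inclusion in Step 1 amounts to

$$d_1^k=\beta(z_{k+1}-z_k),\qquad d_2^k=(-1)^k\beta(2t_k+4t_{k+1}+3t_{k+2}),\qquad d_3^k\in[-1,1].$$

In particular, $|d_1^k|\le\beta t_k$ and $|d_2^k|\le9\beta t_k$. We use the freedom in $v^0$ and $d_3^k$ to cancel the inner product in $e_k$.

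Take $v_1^0=0$ and $v_2^0=\sum_{j\ge0}d_2^j$. Then $v_1^k=-\beta z_k$, and $|v_2^k|\le|d_2^k|$ by the alternating series estimate. Consequently,

$$a_k:=\sum_{i=1}^2(v_i^k-x_i^{k+1})d_i^k=\frac{\beta(1+\beta)}2\,(z_k^2-z_{k+1}^2)+O(t_k^2).$$

So there is a constant $C\ge1$ with $|a_k|\le C\beta t_k$ and $|\sum_{j<k}a_j|\le C$ for all $k$.

Set $v_3^0=2C$ and, recursively, $d_3^k=-a_k/v_3^k$. Since $(v_3^{k+1})^2\ge(v_3^k)^2+2a_k$, induction gives

$$(v_3^k)^2\ge4C^2+2\sum_{j<k}a_j\ge C^2.$$

The recursion is therefore well defined, and $|d_3^k|\le\beta t_k\le1$. By construction, $\langle v^k-\tilde x^k,d^k\rangle=a_k+v_3^kd_3^k=0$. Hence

$$e_k=\|d^k\|^2\le83\beta^2t_k^2=\tfrac12\sigma\beta t_k^2.$$

Finally, $x_2^k$ alternates in sign and $|x_2^k|\ge t_k$. Thus

$$\|x^{k+1}-x^k\|\ge t_k,\qquad|\lambda^{k+1}-\lambda^k|=\beta|2x_2^{k+1}-x_2^k|\ge\beta t_k.$$

As $t_{k-1}\ge t_k$, the right-hand sides of (C1), (C2) and (C3) are all at least $\frac12\sigma\beta t_k^2$. All three criteria hold for every $k\ge1$. ■
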